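# Exact Asymptotics of Currents in Queuing Networks: Congestion as a Brownian Excursion

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider an open Jackson network on any finite strongly connected graph, with finitely many servers per station, and ask how it behaves while carrying an atypical current for a long time $t$. For every strictly positive current that conserves particles at the stations, we find the probability of this event up to a factor $1+o(1)$, and the scaling limit of the conditioned history. Stations working below capacity have bounded time-averaged queues. The others hold queues of order $\sqrt t$. If no station is exactly at capacity, these queues perform a Brownian excursion in an orthant, and the probability has a power-law prefactor determined by the first Dirichlet eigenvalue of a spherical simplex. With two congested stations the exponent can already vary continuously with the current. On the phase boundaries some faces of the orthant become obliquely reflecting. For a single station with feedback in the congested regime, the time-averaged queue divided by $\sqrt t$ tends to an Airy law, while the final queue has a finite limit.

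## I. Introduction

### A. Non-equilibrium statistical physics and queuing networks

Few interacting particle systems without detailed balance have a steady state that can be written down. The open Jackson network [1], a zero-range process, is one of them. Particles enter a finite graph, wait at stations for exponential service, and are routed at random until they leave. The steady state is a product measure. This says little about the currents, that is, the numbers of particles that cross the edges during a long time.

### B. Large deviations and condensation

Chernyak, Chertkov, Goldberg and Turitsyn [2] asked how such a network produces an atypical current. They identified an uncongested regime, governed by a product-form ground state, and a congested regime, in which that state has merged with the continuous spectrum. They proposed, as a heuristic, to treat a congested station as permanently busy. They also predicted that its time-averaged queue diverges while its queue at the final time stays finite. The size of the condensate, its evolution, and the interaction between congested stations were left undetermined.

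Condensation caused by a large current was found earlier in zero-range chains [3]. Hirschberg, Mukamel and Schütz [4] observed that a whole segment of a chain can become supercritical. Gabrielli and Harris [5] computed the joint rate function of currents on general graphs under assumptions that exclude condensation. For Jackson networks, sample-path large deviations are known [6, 7]. Our exponential rate is the corresponding Poisson cost of a constant flow, and we do not claim it as new. As we shall see, the condensate is invisible on that scale.

### C. Networks with feedback and walks in cones

Sharper results exist in special geometries. Dieker and Warren [8] expressed transition probabilities of series networks through non-crossing probabilities. Foley and McDonald [9] found polynomial corrections to stationary tails when one queue is large. Popov [10] classified the recurrence of critically loaded networks.

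The closest results in method are the local limit theorem of Denisov and Wachtel [11] for random walks killed on leaving a cone, and the invariance principles of Duraj and Wachtel [12]. From [11] we take the idea of waiting until the walk is far from the boundary, coupling it with Brownian motion, and reversing time at the far end. Those theorems require independent increments and killing at the boundary. Here the increments depend on the unbounded state of the uncongested stations, killing is only partial, and critical stations produce oblique reflection.

### D. Main results

The first three statements concern strictly positive currents $j$ that conserve particles, with fixed initial and final queues or a stationary start.

- **Exact asymptotics (Theorem 1).** We obtain the probability of the current up to a factor $1+o(1)$, in every phase and on every phase boundary. The phases are the convex cells cut out by the hyperplanes "throughput equals capacity".
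- **The conditioned history (Theorems 1 and 2).** Congested and critical queues are of order $\sqrt t$ and have a joint scaling limit. Away from phase boundaries it is a Brownian excursion in an orthant, with explicit covariance.
- **Non-universal exponents (Section IV).** The prefactor is $t^{-\alpha}$. A series network with $k$ congested stations and no critical ones has $\alpha=(k+1)^2/2$. For two congested stations with feedback, $\alpha$ takes every real value above $5$.
- **Generating function (Theorem 3).** We obtain its asymptotics for all positive parameters when the end states are fixed, and under explicit inequalities when the final state is free. Under those inequalities the breakdown of ergodicity predicted in [2] holds.

### E. Outline

Section II introduces the twisted network and its Brownian approximation. Section III states the theorems and proves Theorems 1 and 3. Section IV proves Theorem 2 and treats examples, and Section V concludes. The Appendix constructs the ground state of the Brownian problem.

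## II. The Twisted Network

### A. Currents and three kinds of stations

Let $\mathcal V$ be a finite set of stations and let $0$ denote the outside. Let $\mathcal E$ be the edge set of a strongly connected directed graph on $\mathcal V\cup\{0\}$, with loops allowed at stations. Edge $e$ runs from $e^-$ to $e^+$. In state $n\in\mathbb N^{\mathcal V}$ it is crossed at rate $\lambda_e\theta_{e^-}(n)$, where
$$\lambda_e>0,\qquad \theta_i(n)=\min(n_i,m_i),\qquad 1\le m_i<\infty,\qquad \theta_0=m_0=1 .$$
The service rate at $i$ is $\mu_i=\sum_{e^-=i}\lambda_e$. We assume stability only when we mention the stationary law.

Let $J_e(t)$ count the crossings of $e$ up to time $t$. Write $(\partial J)_i$ for inflow minus outflow at station $i$, so that $n(t)=n(0)+\partial J(t)$. Put $\mathcal Z=\ker\partial$.

Fix $j\in\mathcal Z$ with all $j_e>0$, and let $j_i=\sum_{e^-=i}j_e$. The *uncongested*, *critical* and *congested* stations are
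$$U=\{i:j_i<m_i\mu_i\},\qquad C=\{i:j_i=m_i\mu_i\},\qquad S=\{i:j_i>m_i\mu_i\}.$$
Put $K=C\cup S$ and $k=|K|$. With $b_0=1$, define
$$b_i=\min(m_i,j_i/\mu_i),\quad \tilde\lambda_e=\frac{j_e}{b_{e^-}},\quad g_e=\log\frac{\tilde\lambda_e}{\lambda_e},\quad \mathcal S(j)=\sum_e\big(j_eg_e-j_e+\lambda_eb_{e^-}\big).\tag{1}$$

### B. Twisting and time reversal

The *twisted network* has rates $\tilde\lambda_e$ and law $\tilde P$. Equip it with a killing time $\zeta$ that occurs at rate
$$\sum_{i\in S}(j_i/m_i-\mu_i)\,(m_i-\theta_i(n)).$$
The network continues to run after $\zeta$. Comparing path densities gives, for any event $\mathcal A$ determined by the path on $[0,t]$,
$$P_n(\mathcal A,\,J(t)=J)=e^{-t\mathcal S(j)-g\cdot(J-tj)}\;\tilde P_n(\mathcal A,\,J(t)=J,\,\zeta>t).\tag{2}$$
When $S=\emptyset$ there is no killing, and this is the probabilistic form of the coherent-state construction of [2, 4].

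Let $\pi(n)=\prod_i\pi_i(n_i)$, where $\pi_i(l)\propto b_i^l/\prod_{r=1}^l\min(r,m_i)$. For $i\in U$ normalize $\pi_i$ to be a probability. For $i\in K$ normalize it to equal $1$ when $l\ge m_i$. Thus $\pi\le1$. Write $\pi_U$ for the product over $U$.

The *reversed network* crosses $e$ backwards at rate $j_e\theta_{e^+}/b_{e^+}$ and has the same killing rate. Its objects carry a star, and $\partial^*=-\partial$. The two networks have equal total jump rates, and $\pi_i(l)\min(l,m_i)=b_i\pi_i(l-1)$. Hence, for a set $\mathcal A$ of paths from $n$ to $n'$ and the set $\mathcal A^*$ of their reversals,
$$\pi(n)\,\tilde P_n(\mathcal A,\,\zeta>t)=\pi(n')\,\tilde P^*_{n'}(\mathcal A^*,\,\zeta^*>t).\tag{3}$$
The reversed network has the same sets $U,C,S$, and every result below applies to it.

### C. Trips and the Brownian problem

Let $H=\{v\in\mathbb R^{\mathcal E}:(\partial v)_U=0\}$, of dimension $D=|\mathcal E|-|U|$. Normalize Lebesgue measure on $H$ and on $\mathcal Z$ so that their integer lattices have covolume one. On $H$ we regard $\partial$ as a map onto $\mathbb R^K$.

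A *trip* is a directed path that starts and ends in $K\cup\{0\}$ and has all its intermediate vertices in $U$. We identify it with its vector $\gamma\in H$ of edge counts. Its weight $w(\gamma)$ is the product of $j_e$ over its steps, divided by the product of $j_i$ over its intermediate visits.

Conservation of $j$ implies that the trips starting at $i$ have total weight $j_i$, as do those ending at $i$, and that $\sum w(\gamma)\gamma=j$. The last identity holds for every positive vector of $H$ in place of $j$, so trips span $H$. Trip lengths have exponential tails.

Let $w_{ab}$ be the total weight of trips from $a$ to $b$. Let $\mathbf e_a$ be the unit vectors of $\mathbb R^K$, with $\mathbf e_0=0$. Define
$$\Gamma=\sum_\gamma w(\gamma)\gamma\gamma^T,\qquad \Sigma=\partial\,\Gamma\,\partial^T=\sum_{a,b\in K\cup\{0\}}w_{ab}(\mathbf e_b-\mathbf e_a)(\mathbf e_b-\mathbf e_a)^T .\tag{4}$$
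These are nondegenerate on $H$ and $\mathbb R^K$ respectively, and are unchanged by reversal. Let $B$ be Brownian motion on $H$ with covariance $\Gamma$, and let $\varphi_s$ be the density of $B(s)$. We extend $\varphi_s$ to $\mathbb R^{\mathcal E}$ through a fixed linear projection onto $H$.

Let $\bar\gamma_i$ be the mean trip starting at $i$, and put $v_i=-\partial\bar\gamma_i$. The matrix with columns $v_i$, $i\in K$, is $I-P^T$ with $P=(w_{ab}/j_a)$ substochastic and of spectral radius below one. The same is true of its principal submatrices.

We use the following form of the Skorokhod reflection theorem [13, Theorem 7.2]. For such a matrix $\mathsf R$ and a càdlàg input $f$ with $f(0)\ge0$, there is a unique nondecreasing $\ell$ with $\ell(0)=0$ such that $f+\mathsf R\ell\ge0$ and $\ell_i$ increases only when $(f+\mathsf R\ell)_i=0$. It is the least nondecreasing function that keeps $f+\mathsf R\ell\ge0$, and it is Lipschitz in $f$ for the uniform norm.

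For $x\in\mathbb R_+^K$, apply this theorem to the critical coordinates only, and set
$$Y=B-\sum_{i\in C}\ell_i\bar\gamma_i,\qquad X=x+\partial Y,\qquad \tau=\inf\{s:X_i(s)=0\text{ for some }i\in S\}.$$
Thus $X$ is reflected on critical faces and killed on congested ones. The Lipschitz property gives
$$\sup_{s\in[s_1,s_2]}|Y(s)-Y(s_1)|=O\Big(\sup_{s\in[s_1,s_2]}|B(s)-B(s_1)|\Big).\tag{5}$$

For a measurable functional $F$ of paths $[0,1]\to\mathbb R^{\mathcal E}$, let $\|F\|$ be its supremum norm plus its Lipschitz constant for the uniform distance. The letters $c,c'$ denote positive constants.

**Proposition 1.** *There are $p\ge0$, $\kappa>0$, a function $u$ with $u(x)\ge c(\min_ix_i)^p$, and a probability $\mathsf M$ on continuous paths in $H$, such that for $x>0$ and $|x|\le\rho\le\sqrt T$,*
$$E_x\big[F(Y(T\cdot)/\sqrt T);\,\tau>T\big]=T^{-p/2}\Big(u(x)\mathsf M(F)+O\big(\|F\|\rho^p(\rho^2/T)^\kappa\big)\Big).\tag{6}$$
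*Under $\mathsf M$ the uniform norm of the path has Gaussian tails. The endpoint has a bounded density, positive a.e. on $\{v\in H:\partial v>0\}$ and zero elsewhere. If $S=\emptyset$, then $p=0$.*

The proof is in the Appendix. We call $\mathsf M$ the meander law. The reversed network gives $p^*$ and $\mathsf M^*$.

## III. Statistics of Network Currents

### A. Statement of the theorems

Put
$$\omega_t(s)=\frac{J(ts)-tsj}{\sqrt t},\qquad \bar n_i=\frac1t\int_0^tn_i(s)\,ds,\qquad \alpha=\frac{|\mathcal E|-|U|+p+p^*}{2}.$$
The rescaled queue path $n(t\cdot)/\sqrt t$ equals $n(0)/\sqrt t+\partial\omega_t$.

**Theorem 1.** *Let $j\in\mathcal Z$ be strictly positive. There are positive functions $\psi,\psi^*$ on $\mathbb N^{\mathcal V}$, and finite measures $\mathsf N_\xi$ on continuous paths, of continuous mass $\Phi(\xi)>0$ for $\xi\in\mathcal Z$, with the following properties. Fix $n,n'$. Let $J_t$ be integer vectors with $\partial J_t=n'-n$ and $(J_t-tj)/\sqrt t\to\xi$. Then*
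$$P_n(J(t)=J_t)\sim\psi(n)\psi^*(n')\pi(n')\,\Phi(\xi)\;t^{-\alpha}\,e^{-t\mathcal S(j)-g\cdot(J_t-tj)}.\tag{7}$$
*Conditionally on this event:*

*(a) $\omega_t$ converges in law to $\mathsf N_\xi/\Phi(\xi)$.*

*(b) For $i\in K$, $\bar n_i/\sqrt t$ converges in law, with all moments, to the a.s. positive variable $\int_0^1(\partial\omega)_i\,ds$.*

*(c) For $i\in U$, $\bar n_i$ converges in probability to the mean of $\pi_i$.*

*For a stable network started from its stationary law, and $\partial J_t=0$, the same holds with $\psi\psi^*\pi$ replaced by its stationary average.*

When $j$ lies on a phase boundary, $\xi$ may point across it. The function $\Phi$ then describes the transition in its window of width $t^{-1/2}$.

**Theorem 2.** *Suppose $C=\emptyset$ and $k\ge1$. Then $p=p^*$. If $k=1$, then $p=1$. If $k\ge2$, then*
$$p=\sqrt{E_1+(k/2-1)^2}-(k/2-1),\tag{8}$$
*where $E_1$ is the first Dirichlet eigenvalue of the spherical simplex $\Sigma^{-1/2}\mathbb R_+^k\cap\mathbb S^{k-1}$. The function $\Phi$ is Gaussian. For every $\xi$, the limiting queue path $\partial\omega$ is the Brownian excursion in the orthant. Its density at times $0<s_1<\dots<s_r<1$ is proportional to*
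$$\chi_{s_1}(x_1)\prod_{l=1}^{r-1}G_{s_{l+1}-s_l}(x_l,x_{l+1})\;\chi_{1-s_r}(x_r),\qquad \chi_s(x)=u_0(x)e^{-x\cdot\Sigma^{-1}x/2s}.\tag{9}$$
*Here $G$ is the kernel of Brownian motion with covariance $\Sigma$ killed on leaving the orthant. The function $u_0$ is its positive homogeneous harmonic function vanishing on the boundary.*

For $q\in(0,\infty)^{\mathcal E}$ write $q^J=\prod_eq_e^{J_e}$. Let $\Lambda$ be the maximum of $j\cdot\log q-\mathcal S(j)$ over nonnegative $j\in\mathcal Z$.

**Theorem 3.** *The maximum is attained at a strictly positive $j$. There are $z_i>0$, with $z_0=1$, such that $\tilde\lambda_e=q_e\lambda_ez_{e^+}/z_{e^-}$. For fixed $n,n'$,*
$$E_n\big[q^{J(t)};\,n(t)=n'\big]\sim z^{n-n'}\psi(n)\psi^*(n')\pi(n')\Big(\int_{\mathcal Z}\Phi\Big)\,t^{-(k+p+p^*)/2}e^{t\Lambda}.\tag{10}$$

*If $b_i<m_iz_i$ for all $i$, then (10) may be summed over $n'$. Under the law reweighted by $q^{J(t)}$, the final queue then converges, with all moments, to the law proportional to $z^{-n'}\psi^*(n')\pi(n')$.*

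*Suppose also that the network is stable, with a mean of $h_i$ busy servers at station $i$, and that $1\le z_i<m_i/h_i$ for all $i$. Then one may also average over a stationary initial state.*

*In each case (a)–(c) hold under the reweighted law, with $\mathsf N_\xi$ replaced by $\int_{\mathcal Z}\mathsf N_\xi\,d\xi$ and normalized accordingly.*

### B. Uncongested stations and local estimates

We write $\tilde O(f)$ for $O(f\log^At)$ with some constant $A$. A quantity is *negligible* if it is $O(t^{-r})$ for every $r$. "W.h.p." means outside an event of negligible probability. A state is *regular* if $|n_U|=\tilde O(1)$. Estimates are uniform over the states allowed in their hypotheses.

We realize the twisted network as follows. Each $i\in K\cup\{0\}$ makes *attempts* to send a particle at Poisson rate $j_i$. An attempt succeeds with probability $\theta_i/m_i$ and is otherwise *missed*. A missed attempt at $i\in S$ triggers $\zeta$ with probability $1-m_i\mu_i/j_i$.

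In the *free network* every attempt succeeds. There $n_U$ is itself a stable Jackson network with stationary law $\pi_U$, and $n_K=n_K(0)+(\partial J)_K$ is allowed to be negative.

**Lemma 1.** *From a regular state, in both networks, w.h.p. $\sup_{s\le2t}|n_U(s)|=\tilde O(1)$, and every subinterval of $[0,2t]$ on which $n_U\ne0$ has length $\tilde O(1)$. In the free network,*
$$P(n_U(s)=0)=\pi_U(0)+O\big(e^{c'|n_U(0)|-cs}\big).$$

*Proof.* Consider first the free network. We use a Lyapunov function of the type introduced in [14]. Let $P_U$ be the routing matrix on $U$, and put
$$W=(I-P_U^T)^{-1}n_U,\qquad d=(I-P_U^T)^{-1}\mathbf 1,\qquad W_*=\max_i W_i/d_i .$$
The drift of $W_i$ is $j_i-\mu_i\theta_i$, which is a negative constant when $n_i\ge m_i$. When $n_i<m_i$, the identity $W=n_U+P_U^TW$ gives $W_i/d_i\le m_i+(1-1/d_i)W_*$.

In $f=\sum_ie^{\varepsilon W_i/d_i}$, the terms with $n_i<m_i$ are therefore $o(f)$ as $|n_U|\to\infty$. Jumps and rates are bounded, so for small $\varepsilon$ the drift of $f$ is at most $-cf+O(1)$.

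The Foster–Lyapunov criterion gives the stated convergence, and $Ee^{c\sigma}=O(e^{c'|n_U(0)|})$ for the hitting time $\sigma$ of $0$. A union bound over busy periods bounds their lengths. Bounded arrival rates then bound the queues.

Finally, use the same attempts, service clocks and routing choices in both networks. Since $\theta_i$ is nondecreasing, the twisted $n_U$ stays below the free one. ∎

**Lemma 2.** *Let $t^{1/2}\le T\le2t$ and start from a regular state $n$. There is a coupling with $B$ such that w.h.p.:*

*(a) In the free network, $J(s)-sj=B(s)+\tilde O(1)$ for $s\le T$.*

*(b) In the twisted network, $J(s)-sj=Y(s)+\tilde O(T^{1/4})$ for $s\le T\wedge\zeta$, where $x=n_K$. There are $\tilde O(\sqrt T)$ missed attempts up to $T\wedge\zeta$.*

*Proof.* Mark each attempt at $i$ with an independent trip of law $w(\gamma)/j_i$, which a successful particle then follows. Give the initial particles in $U$ independent routes. Let $Z(s)$ be the sum of the marks up to time $s$. It is a compound Poisson process with mean $sj$ and covariance $s\Gamma$.

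Zaitsev's theorem [15] couples a centered random walk whose steps have an exponential moment with a Gaussian walk of the same covariance. The maximal distance in $N$ steps exceeds $c'\log N+y$ with probability $O(e^{-cy})$. Thus w.h.p. $Z(s)-sj=B(s)+\tilde O(1)$.

By Lemma 1, the unfinished parts of trips and the initial routes have total length $\tilde O(1)$. This proves (a).

Let $I_i(s)$ count the missed attempts at $i$. Their marks are i.i.d., since success is decided without looking at the mark. Up to $\zeta$ there are w.h.p. only $\tilde O(1)$ missed attempts in $S$. Writing $I_*=|I(T\wedge\zeta)|$, we get
$$J(s)-sj=B(s)-\sum_{i\in C}I_i(s)\bar\gamma_i+\tilde O(1+I_*^{1/2}).$$
Apply $\partial$. Since $I_i$ increases only when $n_i<m_i$, the pair $((n_C-m_C)^+,I_C)$ solves the Skorokhod problem for an input within $\tilde O(1+I_*^{1/2})$ of $(x+\partial B)_C$. Hence $I_C=\ell+\tilde O(1+I_*^{1/2})$. As $\ell=\tilde O(\sqrt T)$, we obtain $I_*=\tilde O(\sqrt T)$, and (b) follows. ∎

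Let $\sigma_R$ be the first time at which $n_U=0$ and $n_i\ge R$ for all $i\in K$.

**Lemma 3.** *If $R\ge t^{1/3}$ and $2R^2\log^2t\le t$, then from a regular state, w.h.p. $\sigma_R\wedge\zeta\le2R^2\log^2t$.*

*Proof.* Consider $\lfloor\log^2t\rfloor$ consecutive intervals of length $R^2$. On each, independently and with probability at least $c$, the increment of $\partial B$ stays within $c'R$ of the straight line from $0$ to $4R\mathbf 1$. W.h.p. this happens at least once.

For small $c'$, the Lipschitz property shows that every coordinate of $X$ then increases by at least $3R$. By Lemma 2, either $\zeta$ has occurred or $n_K\ge2R\mathbf 1$ at the end of that interval. By Lemma 1, $n_U$ vanishes within a further time $\tilde O(1)$, during which $n_K$ changes by $\tilde O(1)$. ∎

**Lemma 4.** *Let $t^{1/2}\le h\le t$. Let $y$ be a regular state, $y'$ a state with $y'_U=0$, and $\Delta$ an integer vector with $\partial\Delta=y'-y$. Put $Q=\tilde P_y(J(h)=\Delta,\,\zeta>h)$.*

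*(i) $Q$ is negligible if $|\Delta-hj|>\sqrt h\log^2t$.*

*(ii) If $y'_i\ge\sqrt h\log^3t$ for all $i\in K$, then $Q=\pi_U(0)\varphi_h(\Delta-hj)+\tilde O(h^{-(D+1)/2})$.*

*(iii) If $h\ge t^{3/4}$, then $Q=\tilde O(h^{-D/2})$ without any condition on $y'_K$.*

*Proof.* By Lemma 2 and (5), w.h.p. $|J(s)-sj|\le\sqrt h\log^2t$ up to $h\wedge\zeta$, and up to $h$ in the free network. This gives (i).

In case (ii), a path that obeys this bound and ends at $y'$ keeps $n_K\ge m_K$ throughout. The two networks agree on such paths, so it suffices to prove (ii) for the free network.

Identify the lattice $\mathbb L=H\cap\mathbb Z^{\mathcal E}$ with $\mathbb Z^D$. On $\{n_U(h)=0\}$ we have $J(h)-\Delta\in\mathbb L$. The required probability is therefore
$$(2\pi)^{-D}\int_{[-\pi,\pi]^D}E\big[e^{\mathrm i\vartheta\cdot(J(h)-\Delta)};\,n_U(h)=0\big]\,d\vartheta .$$

Condition on $n_U$ at the integer times and at $h$. The increments of $J$ between these times are then independent. Over a unit interval that begins and ends with $n_U=0$, the increment can be zero or any trip.

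Trips generate $\mathbb L$. Indeed, every element of $\mathbb L$ is a difference of positive elements. A positive element is a sum of trips, by an Euler tour of the graph with $K\cup\{0\}$ contracted to one vertex.

Each such interval therefore contributes a factor of modulus at most $e^{-c|\vartheta|^2}$. By Lemma 1 and the Markov property, w.h.p. there are at least $h/\log^At$ of them. So only $|\vartheta|=\tilde O(h^{-1/2})$ contributes non-negligibly.

In that range, replace $J(h)$ by $J(h-L)$, where $L$ is a large power of $\log t$. This costs $\tilde O(|\vartheta|)$. By Lemma 1, the indicator can then be replaced by $\pi_U(0)$ with negligible error. By Lemma 2(a), $J(h-L)$ can be replaced by $hj+B(h)$, again at cost $\tilde O(|\vartheta|)$. Integration gives (ii).

For (iii), take $R=\sqrt h/\log^2t$. By Lemma 3 we may assume $\sigma_R\le h/2$. Apply the strong Markov property at $\sigma_R$, and reverse the remaining piece by (3). The ratio of weights is bounded, because $\pi(n(\sigma_R))=\pi_U(0)$.

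The reversed piece starts at $y'$ and ends at a state with $n_U=0$ and $n_K\ge R\mathbf 1$. Apply (ii) to its final segment of length $h/\log^{11}t$, whose initial state is regular w.h.p. This gives (iii). ∎

### C. Congested stations

**Proposition 2.** *There are $\delta>0$ and a positive function $\psi(n)=O(e^{c\sqrt{|n|}})$ such that, for $|n|=\tilde O(1)$ and $\|F\|\le1$,*
$$\tilde E_n[F(\omega_t);\,\zeta>t]=t^{-p/2}\psi(n)\big(\mathsf M(F)+O(t^{-\delta})\big)+\text{negligible}.\tag{11}$$
*Moreover $\psi(n)=\tilde E_n[\psi(n(s));\,\zeta>s]$ for every $s$.*

*Proof.* If $K=\emptyset$, this is Lemma 2. Otherwise fix $\varepsilon>0$ with $(p+1)\varepsilon<1/12$, and put $R=t^{1/2-\varepsilon}$.

*Starting far from the boundary.* Start from $y$ with $y_U=0$, $x=y_K\ge R\mathbf 1$ and $|x|=\tilde O(R)$. Let $t/2\le T\le2t$ and $r=t^{1/3}$.

At time $\zeta$, some congested queue is below $m_i$. Queues are never negative. By Lemma 2, the events $\{\zeta>T\}$ and $\{\tau>T\}$ therefore agree w.h.p., unless $\min_{s\le T}X_i(s)\in(-r,r]$ for some $i\in S$.

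We bound the probability of this exception. Up to time $s_0=R^2/\log^2t$, w.h.p. $X_i\ge R/2$. Add to $B$ a constant drift on $[0,s_0]$ whose total displacement $v$ satisfies $\partial v=2r\mathbf e_i$. This leaves $\ell$ unchanged and raises $\min_{[s_0,T]}X_i$ by $2r$. By the Cameron–Martin formula it changes the law by $O(r/\sqrt{s_0})$ in total variation. So the exception has probability $\tilde O(r/R)$.

Since $T^{-p/2}u(x)\ge ct^{-p\varepsilon}$, Lemma 2 and (6) give, for some $\delta>0$,
$$\tilde E_y[F(\omega_T);\,\zeta>T]=T^{-p/2}u(x)\big(\mathsf M(F)+O(t^{-\delta})\big).\tag{12}$$

*General start.* Let $n$ be regular with $|n|=O(R)$, and let $T\in[t,2t]$. By Lemmas 2 and 3, w.h.p. on $\{\zeta>T\}$,
$$\sigma_R=\tilde O(R^2),\qquad |n(\sigma_R)|=\tilde O(R).$$
Also, by (5), discarding the path before $\sigma_R$ and rescaling the rest changes $\omega_T$ by $\tilde O(t^{-\varepsilon})$.

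Apply (12) at time $\sigma_R$, first with $F=1$ and then for general $F$. After decreasing $\delta$, we get
$$\tilde E_n[F(\omega_T);\,\zeta>T]=T^{-p/2}a_t(n)\big(\mathsf M(F)+O(t^{-\delta})\big)+\text{negligible}.$$
Here $a_t(n)$ is the expectation of $u(n_K(\sigma_R))$ on the event that $\sigma_R<\zeta$ and the two displayed bounds hold. It does not depend on $T$.

Thus $V_T=T^{p/2}\tilde P_n(\zeta>T)$ satisfies
$$V_T=V_t\big(1+O(t^{-\delta})\big)+\text{negligible},\qquad T\in[t,2t].$$
Iterating over the scales $2^lt$ shows that $V_T$ has a limit $\psi(n)$, and that (11) holds. Taking $t=e^{\sqrt{|n|}}$ gives the growth bound.

Harmonicity follows by letting $t\to\infty$ in the Markov property at time $s$. This is justified by the uniformity of (11) and the Poisson tails of the number of jumps.

For large $t$, the state with $n_U=0$ and $n_K=\lceil R\rceil\mathbf 1$ has $\sigma_R=0$ and $a_t\ge c$. So $\psi$ is positive there. Harmonicity and irreducibility make it positive everywhere. ∎

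### D. Joining the two ends

For two paths on $[0,1]$ define
$$(\omega\oplus\omega^*)(s)=\frac1{\sqrt2}\begin{cases}\omega(2s),&s\le\frac12,\\ \omega(1)+\omega^*(1)-\omega^*(2-2s),&s>\frac12.\end{cases}$$
For $0<\eta<1$ put
$$\mathsf N^\eta_\xi(F)=2^{(p+p^*)/2}\iint F(\omega\oplus\omega^*)\,\varphi_\eta\big(\xi-(\omega\oplus\omega^*)(1)\big)\,\mathsf M(d\omega)\,\mathsf M^*(d\omega^*).$$

**Lemma 5.** *As $\eta\to0$ and $\xi'\to\xi$, the measures $\mathsf N^\eta_{\xi'}$ converge weakly to a measure $\mathsf N_\xi$. Its mass $\Phi(\xi)$ is continuous, and is positive on $\mathcal Z$. Uniformly in $\eta$ and $\xi\in H$,*
$$\mathsf N_\xi^\eta(\|\omega\|_\infty>y)=O(e^{-cy^2}),\qquad \mathsf N^\eta_\xi(1)=O(e^{-c|\xi|^2}).$$

*Proof.* Consider the underlying measure on pairs $(\omega,\omega^*)$. The endpoint densities are bounded, so its marginals are bounded by constant multiples of $\mathsf M$ and $\mathsf M^*$. This gives tightness and the first tail bound. The second follows by separating the case $\|\omega\oplus\omega^*\|_\infty>|\xi|/2$.

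A bounded product $F_1(\omega)F_2(\omega^*)$ integrates to $(f_1*f_2*\varphi_\eta)(\xi')$, where $f_1,f_2\in L^1\cap L^\infty(H)$. Since $f_1*f_2$ is uniformly continuous, this converges. Such products determine the limit.

The two endpoint densities are positive a.e. on $\{\partial v>0\}$ and $\{\partial v<0\}$ respectively. Their convolution is therefore positive on $\mathcal Z$. ∎

**Proposition 3.** *There are $\varepsilon',\delta'>0$ such that the following holds with $\eta=t^{-\varepsilon'}$. Let $|n|,|n'|\le\log^2t$ and $\|F\|\le1$. Let $J$ be an integer vector with $\partial J=n'-n$, and put $\xi=(J-tj)/\sqrt t$. Then*
$$\tilde E_n[F(\omega_t);\,J(t)=J,\,\zeta>t]=\psi(n)\psi^*(n')\pi(n')\,t^{-\alpha}\big(\mathsf N^\eta_\xi(F)+O(t^{-\delta'})\big)+\text{negligible}.\tag{13}$$

*Proof.* Let $\delta$ work in Proposition 2 for both networks. Choose $\varepsilon'<1/5$ so small that $t^{-\delta}\le\eta^{D+2}$. Put $t_0=(1-\eta)t/2$.

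Let $\omega=\omega_{t_0}$. Let $\omega^*$ be the analogous path obtained by running backwards from time $t$ for a duration $t_0$. By Lemma 2 and (5), w.h.p. on $\{\zeta>t\}$ the path $\omega\oplus\omega^*$ is within $\tilde O(\sqrt\eta)$ of $\omega_t$. It therefore suffices to prove (13) with $F(\omega\oplus\omega^*)$ on the left. The case $F=1$ then bounds the cost of this replacement.

Let $\sigma^*$ be the first time after $t_0$ at which the backward path has $n_U=0$. By Lemma 1 we may restrict to $\sigma^*\le t_0+\tilde O(1)$. Now take four steps: reverse the whole path by (3), apply the strong Markov property at $\sigma^*$, reverse the remainder back, and apply the Markov property at $t_0$. Up to a negligible term, the expectation becomes
$$\pi(n')\;\tilde E_n\otimes\tilde E^*_{n'}\Big[F(\omega\oplus\omega^*)\,\frac{Q}{\pi(y')};\ \zeta>t_0,\ \zeta^*>\sigma^*\Big].\tag{14}$$
Here $Q$ is the probability in Lemma 4, with
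$$y=n(t_0),\quad y'=n^*(\sigma^*),\quad h=t-t_0-\sigma^*=\eta t-\tilde O(1),\quad \Delta=J-J(t_0)-J^*(\sigma^*).$$
Since $y'_U=0$, we have $\pi(y')\ge c$.

Put $\beta=\xi-(\omega\oplus\omega^*)(1)$ and $\rho=\sqrt\eta\log^4t$. Let $\mathcal B$ be the event that some $K$-coordinate of $-\partial\omega^*(1)$ is at most $\rho$. W.h.p. on $\{\zeta>t_0,\zeta^*>t_0\}$, we have $(\Delta-hj)/\sqrt t=\beta+\tilde O(\eta)$. We claim that on the same event, up to a negligible term,
$$\Big|\,t^{D/2}\mathbf 1_{\zeta^*>\sigma^*}\frac{Q}{\pi(y')}-\varphi_\eta(\beta)\Big|\le\tilde O(\eta^{-D/2})\,\mathbf 1_{|\beta|\le\rho}\,\big(\sqrt\eta+\mathbf 1_{\mathcal B}\big).\tag{15}$$

There are three cases.

- If $|\beta|>\rho$, both terms are negligible, the first by Lemma 4(i).
- If $|\beta|\le\rho$ and $\mathcal B$ occurs, use Lemma 4(iii).
- Otherwise all $K$-queues stay large during $[t_0,\sigma^*]$. Then $\zeta^*>\sigma^*$ and $\pi(y')=\pi_U(0)$. Use Lemma 4(ii) and $|\nabla\varphi_\eta|=O(\eta^{-(D+1)/2})$.

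Bound the indicators in (15) by Lipschitz functions supported where the same inequalities hold with $2\rho$. Under $\mathsf M\otimes\mathsf M^*$, given $\omega^*$, the event $|\beta|\le2\rho$ has probability $O(\rho^D)$. The enlarged event $\mathcal B$ has probability $\tilde O(\rho)$, by Proposition 1. The right side of (15) thus has mean $\tilde O(\sqrt\eta)$.

All the functionals involved have norm $\tilde O(\eta^{-(D+1)/2})$. Apply Proposition 2 in each variable in turn. By the choice of $\varepsilon'$, its errors are also $\tilde O(\sqrt\eta)$. Substituting in (14) gives (13). ∎

*Proof of Theorem 1.* Equation (2), Proposition 3 and Lemma 5 give (7) and (a).

For (b), Lemma 2 gives $\|\omega_t\|_\infty\le\log^2t$ w.h.p. on $\{\zeta>t\}$. Any power of $\int(\partial\omega)_i\,ds$, truncated at this level, has norm $\tilde O(1)$. So (13) applies, and Lemma 5 gives uniform integrability. The discarded part is negligible, because the number of jumps has Poisson tails. The limit is positive because $\partial\omega$ is continuous and nonnegative, and is strictly positive at $s=1/2$.

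For (c), use the monotone coupling of Lemma 1. The two processes $n_U$ agree from any time at which the free one vanishes until the next missed attempt. By Lemmas 1 and 2(b), w.h.p. on $\{\zeta>t\}$ they differ for a total time $\tilde O(\sqrt t)$, and by at most $\tilde O(1)$.

The regeneration cycles of the free network have lengths and areas with all moments finite. Its time averages are therefore w.h.p. within $t^{-1/4}$ of their stationary means. The conditioning event has $\tilde P$-probability of order $t^{-\alpha}$, so negligible events remain negligible under conditioning.

For a stationary start, sum (13) over $n=n'$. The stationary law has exponential tails, and $\psi\psi^*\pi$ grows subexponentially. ∎

*Proof of Theorem 3.* The quantity $\mathcal S(j)$ is the minimum of
$$\sum_e\Big(j_e\log\frac{j_e}{\lambda_eb_{e^-}}-j_e+\lambda_eb_{e^-}\Big)$$
over $0\le b_i\le m_i$. Hence $\mathcal S$ is convex and superlinear, and $\nabla\mathcal S=g$ at positive $j$. In particular, a maximizer exists.

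Suppose it had a zero component. By strong connectivity, some zero edge leaves either $0$ or a station of positive throughput. Adding $\varepsilon$ times a positive element of $\mathcal Z$ would then change $\mathcal S$ by at most $-c\varepsilon\log(1/\varepsilon)+O(\varepsilon)$. This contradicts maximality.

So $j>0$, and the Lagrange condition reads $\log q_e-g_e=\log z_{e^-}-\log z_{e^+}$. Equation (2) becomes
$$E_n\big[q^{J(t)}F(\omega_t);\,n(t)=n'\big]=e^{t\Lambda}z^{n-n'}\,\tilde E_n\big[F(\omega_t);\,n(t)=n',\,\zeta>t\big].$$

Sum (13) over $J$. By Lemma 2 only $|\xi|=\tilde O(1)$ matters, which leaves $\tilde O(t^{\dim\mathcal Z/2})$ terms. The errors are of lower order. By Lemma 5, the main terms form a Riemann sum for $\int_{\mathcal Z}\mathsf N_\xi(F)\,d\xi$. Since $\dim\mathcal Z=|\mathcal E|-|\mathcal V|$, we obtain (10). Parts (a)–(c) follow as before.

It remains to justify summation over the end states. By (3),
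$$\tilde P_n(n(t)=n',\,\zeta>t)\le\min\big(1,\pi(n')/\pi(n)\big).$$
If $b_i<m_iz_i$ for all $i$, then $z^{-n'}\pi(n')$ decays exponentially. For a stationary start, bound the minimum by $(\pi(n')/\pi(n))^\varepsilon$. For small $\varepsilon$, the hypotheses give exponential decay in both $n$ and $n'$ after all weights are included.

In either case, states with $|n|+|n'|>A\log t$ contribute $O(t^{-cA})$, and $A$ is arbitrary. On the remaining states the weights are polynomial in $t$, so (13) can be summed. Hölder's inequality extends the tail bound to the moments in question. ∎

## IV. Direct Analysis of the Exponents

The Appendix constructs operators $A_a$ and an exponentially decaying probability $\nu$ with $\nu A_a=a^{-p}\nu$. This gives a way to identify $p$.

Let $u_0$ be continuous, positive inside the orthant, zero on congested faces, and homogeneous of degree $p_0$. Suppose that $u_0(X(s\wedge\tau))$ is a local martingale. By (5) it is a martingale, so $A_au_0=a^{-p_0}u_0$. Integrating against $\nu$ gives $p=p_0$.

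### A. Away from phase boundaries

*Proof of Theorem 2.* When $C=\emptyset$, both $X$ and $X^*$ are Brownian motions with covariance $\Sigma$. After the map $\Sigma^{-1/2}$, separation of variables gives $u_0$, of degree (8), or of degree $1$ when $k=1$. Hence $p=p^*$ has the stated value.

Here $A_a$ is a killed Ornstein–Uhlenbeck semigroup in the time $\log a$. It is symmetric for the weight $e^{-x\cdot\Sigma^{-1}x/2}$, so $\nu\propto\chi_1$. Each meander thus has entrance law proportional to $\chi_s$ and transition kernel $G$.

Write $B=B^\circ+\Gamma\partial^T\Sigma^{-1}\partial B$, where $B^\circ\in\mathcal Z$ is independent of $\partial B$. Then $\varphi_\eta$ factors into two Gaussians. The $\mathcal Z$ factor makes $\Phi$ Gaussian. The other factor identifies the endpoints of the two queue meanders as $\eta\to0$. The symmetry and semigroup property of $G$ give (9). ∎

For a series network with $C=\emptyset$, trips join consecutive congested stations, with the outside at both ends. So $\Sigma$ is the covariance of the gaps between $k+1$ independent Brownian motions, and
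$$u_0=\prod_{a\le b}(x_a+\dots+x_b),\qquad p=\frac{k(k+1)}2,\qquad \alpha=\frac{(k+1)^2}2 .$$
The congested queues converge to the gaps of $k+1$ non-intersecting Brownian bridges, whatever uncongested stations lie between them.

### B. Two stations with feedback

Let $K=\{1,2\}$. The map $\Sigma^{-1/2}$ turns the quadrant into a wedge of angle $\phi$, where
$$\cos\phi=-\Sigma_{12}/\sqrt{\Sigma_{11}\Sigma_{22}} .$$
If both stations are congested, then $p=p^*=\pi/\phi$.

Suppose instead that station 1 is congested and station 2 is critical. By (4), $v_2+v_2^*=\Sigma\mathbf e_2/j_2$, and $v_2$ and $v_2^*$ have the same second coordinate. In the wedge, the two reflection directions therefore make opposite angles $\pm\varsigma$ with the normal.

Take polar coordinates $(r,\vartheta)$, with $\vartheta$ measured from the killing face. The harmonic function $r^{p_0}\sin(p_0\vartheta)$ satisfies the reflection condition for $p_0=(\pi/2\mp\varsigma)/\phi$. Itô's formula and the criterion above give
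$$p+p^*=\pi/\phi .$$

As an example, take edges $0\to1$, $1\to2$, $2\to1$ and $2\to0$, with currents $a$, $a+f$, $f$ and $a$. Assume $m_1\mu_1<m_2\mu_2$. Then $\cos\phi=(a+2f)/(2a+2f)$, and the exponent is as follows.

| Throughput $a+f$ | $\alpha$ |
|---|---|
| below $m_1\mu_1$ | $1$ |
| equal to $m_1\mu_1$ | $3/2$ |
| between the two capacities | $5/2$ |
| equal to $m_2\mu_2$ | $2+\pi/(2\phi)$ |
| above $m_2\mu_2$ | $2+\pi/\phi$ |

In the last phase, $\alpha$ ranges over $(5,\infty)$ as $f/a$ varies.

### C. Single station with feedback

This is the example studied in [2]. There are $m$ servers, the arrival rate is $\lambda$, the exit rate is $\mu r$, and the feedback rate is $\mu(1-r)$. Assume $\lambda<m\mu r$, start from the stationary law, and put weight $q$ on the loop. Define
$$q_c=\frac{1-\sqrt{\lambda r/(m\mu)}}{1-r},\qquad j_0=\sqrt{\lambda m\mu r}.$$

For $q\ge q_c$, the maximizer has external current $j_0$ and loop current $m\mu(1-r)q$. Moreover
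$$z=\sqrt{m\mu r/\lambda},\qquad \Sigma=2j_0,\qquad \Lambda=m\mu(1-r)(q-1)-\big(\sqrt\lambda-\sqrt{m\mu r}\big)^2 .$$
These values of $q_c$ and $\Lambda$ agree with [2]. Since $m/h_1=z^2$ and $z>1$, all hypotheses of Theorem 3 hold.

- For $q>q_c$, the generating function is asymptotic to a constant times $t^{-3/2}e^{t\Lambda}$. The variable $\bar n/\sqrt{2j_0t}$ converges to the area under a standard Brownian excursion, which has the Airy law. In particular $\langle\bar n\rangle_q\sim\frac12\sqrt{\pi j_0t}$.
- For $q=q_c$, the prefactor is $t^{-1/2}$. The two meanders are reflected Brownian motions, so the limit is a reflected Brownian bridge, and $\langle\bar n\rangle_q\sim\frac14\sqrt{\pi j_0t}$.

The final queue has a finite limit in both cases. For $m=1$, harmonicity forces $\psi^*$ to be affine, and the limiting law is proportional to
$$\Big(1+\frac{\mu(1-r)(q-q_c)}{j_0}\,n\Big)z^{-n}.$$

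## V. Conclusions and Path Forward

A station that must exceed its capacity is penalized for each idle server, and it avoids the penalty by keeping a queue of order $\sqrt t$. Several such queues remain coupled through the particles they exchange. This coupling fixes both their joint excursion and the power-law correction to the probability of the current. It is lost when congested stations are treated as independent sources.

Three questions remain.

- We have not treated currents with zero components, or currents that leave a queue of order $t$ at the final time.
- Theorem 3 does not cover a free final state when some $b_i\ge m_iz_i$.
- On boundaries with $k\ge3$ where critical and congested stations coexist, $p$ and $p^*$ are characterized by an eigenvalue problem, but we have no general formula for them.

## Appendix: Ground State of the Brownian Problem

We prove Proposition 1. If $K=\emptyset$, take $p=0$, $u=1$ and Wiener measure. Assume now that $k\ge1$.

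**Step 1: a density bound.** We claim that
$$P_x(X(s)\in dy,\ \tau>s)\le c's^{-k/2}\,dy.\tag{16}$$
Before $\tau$, the process $X$ agrees with the Brownian motion reflected on all faces in the directions $v_i$. By the heavy-traffic theorem [13, Chapter 7], that process is the diffusive limit of the single-server network on $K$ with rates $w_{ab}$.

This network preserves counting measure. Its Dirichlet form is
$$\tfrac12\sum_{n\in\mathbb N^K}\sum_{a,b}w_{ab}\big(f(n+\mathbf e_b)-f(n+\mathbf e_a)\big)^2 .$$
By connectivity, this dominates a multiple of the nearest-neighbor form on $\mathbb N^K$; compare [10]. Nash's inequality, applied to the semigroup and its adjoint, bounds the transition probabilities by $c's^{-k/2}$. Passing to the limit on open boxes gives (16).

**Step 2: the ground state.** For $a>1$ define
$$A_af(x)=E_x\big[f(X(a^2-1)/a);\ \tau>a^2-1\big].$$
Brownian scaling gives $A_aA_{a'}=A_{aa'}$. By (16) the kernel of $A_a$ is bounded, and by (5),
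$$\int A_a(x,y)^2e^{|y|}\,dy=O(e^{|x|/a}).\tag{17}$$
Hence $A_a$ is Hilbert–Schmidt on $L^2(e^{-|x|}dx)$. Its kernel is positive a.e., because it dominates the kernel with killing on all faces.

Jentzsch's theorem [16, Section V.6] applies to a compact operator with an a.e. positive kernel. It states that the spectral radius is a positive simple eigenvalue, with a.e. positive left and right eigenfunctions, and that the rest of the spectrum has smaller modulus.

Let $\nu$ be the left eigenmeasure of $A_2$, normalized to be a probability. It has exponential tails by Cauchy–Schwarz, and a bounded density by (16). Since the operators commute, $\nu A_a=r(a)\nu$. The function $r$ is multiplicative and nonincreasing, so $r(a)=a^{-p}$ with $p\ge0$. If $S=\emptyset$, then $r=1$.

Apply the spectral decomposition of $A_2$, and then one more step using (17). For $a=2^l$, $x>0$, $|x|\le1$ and $|f|\le1$, this gives
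$$A_af(x)=a^{-p}\big(u(x)\nu(f)+O(a^{-\kappa'})\big),\tag{18}$$
where $\kappa'>0$ and $u$ is bounded and positive.

**Step 3: the meander.** For $0<s<1$, start the process at time $s$ with $X(s)/\sqrt s$ distributed as $\nu$, and put $Y=0$ on $[0,s]$. Survival until time $1$ has probability $s^{p/2}$. Let $\mathsf M_s$ be the law of $Y$ conditioned on survival. Under this conditioning $X(1)$ has law $\nu$.

For $s'<s$, the map $Y\mapsto Y(\cdot\vee s)-Y(s)$ sends $\mathsf M_{s'}$ to $\mathsf M_s$, by the eigenmeasure property. So these laws consistently define increments on $(0,1]$.

By (5), for $y\ge1$, the oscillation on $[s/2,s]$ exceeds $ys^{1/3}$ with probability
$$O(s^{-p/2})\exp(-cy^2s^{-1/3}).$$
Summing over dyadic $s$ gives a law $\mathsf M$ on continuous paths starting at $0$. It has Gaussian tails and satisfies
$$\mathsf M_s(F)=\mathsf M(F)+O(s^{1/3}\|F\|).\tag{19}$$

Under the conditioned laws, $X(s)\to0$ in probability as $s\to0$. So $\partial Y(1)$ has law $\nu$ under $\mathsf M$.

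The component $B^\circ=B-\Gamma\partial^T\Sigma^{-1}\partial B$ is a nondegenerate Brownian motion on $\mathcal Z$. It is independent of $\partial B$, and $Y-B^\circ$ and $\tau$ depend only on $\partial B$ and the starting point. It therefore remains an independent summand of $Y$ under $\mathsf M$. This proves the assertions about the endpoint density.

**Step 4: convergence.** Let $|x|\le1$ and let $T$ be large. Choose $\varepsilon>0$ with $(p+\kappa')(1/2-\varepsilon)>p/2$. Let $a$ be a power of $2$ comparable to $T^{1/2-\varepsilon}$, and put $s=a^2/(T+1)$. By (5), the path
$$\hat Y(r)=\frac{Y\big((T+1)(r\vee s)-1\big)-Y(a^2-1)}{\sqrt{T+1}}$$
is within $T^{-\varepsilon/2}$ of $Y(T\cdot)/\sqrt T$, except with probability smaller than any power of $1/T$.

The Markov property gives $E_x[F(\hat Y);\tau>T]=A_af(x)$, where $|f|\le\|F\|$ and $\nu(f)=s^{p/2}\mathsf M_s(F)$. Apply (18) and (19). The case $F=1$ gives $P_x(\tau>T)=O(T^{-p/2})$, which bounds the cost of replacing $\hat Y$ by the original path. This proves (6) for $\rho=1$.

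In particular $u(x)=\lim_TT^{p/2}P_x(\tau>T)$. Scaling extends $u$ as a homogeneous function of degree $p$, and gives (6) for all $\rho$.

Finally, increasing $x$ decreases $\ell$, by minimality. Since $(v_i)_S\le0$ for $i\in C$, it increases $X_S$. So $u$ is nondecreasing, and $u(x)\ge u(\mathbf 1)(\min_ix_i)^p$. ∎
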